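\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Improved Worst-Case Bounds for LS and LPT on Parallel Machines with a Single Server and Unit Loading--Unloading Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper concerns makespan minimisation on \(m\) identical machines that share one server. Processing times are positive integers, and each job needs the server for one time unit immediately before and one time unit immediately after its processing. Hasani and Werner analysed the List Scheduling (LS) and Longest Processing Time (LPT) rules in this model. Their guarantees tend to \(4-3/m\) and \(3-2/m\), respectively, as the number of jobs grows, and they obtained \(5/2\) for LS on three machines. We improve all three. For every \(m\ge2\) and any number of jobs, LPT has ratio at most \(2-1/m\). For every fixed \(m\ge3\), its asymptotic worst-case ratio, as the number of jobs grows, is exactly \(2-2/m\). The worst-case ratio of LS on three machines is exactly \(9/4\), and for every \(m\ge3\) it lies between \(13/4-3/m\) and \(7/2-3/m\).

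\section{Introduction}
\label{sec:introduction}

When a single robot both feeds and clears several machines, a machine may stand idle although work is waiting. The robot may be busy now, or it may already be committed at the moment when the waiting job would have to be removed. Simple dispatching rules ignore this interaction when they select a machine, and it is natural to ask how much they can lose.

We study this question for problem \(P,S1\mid s_j=t_j=1\mid C_{\max}\). Each of \(n\) jobs has a positive integer processing time and runs on one of \(m\) identical machines. A common server spends one time unit loading it and one time unit unloading it, and no waiting is allowed between the three phases.

Without the server, Graham \cite{Graham1966,Graham1969} showed that list scheduling (LS) and the longest processing time rule (LPT) have worst-case ratios \(2-1/m\) and \(4/3-1/(3m)\). Models in which the server only loads were investigated by Kravchenko and Werner \cite{KW1997} and by Hall et al.\ \cite{HPS2000}.

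If \(m\ge n\), the machines impose no restriction, and the problem becomes one of scheduling unit coupled tasks with exact delays. For that case, Ageev and Baburin \cite{AB2007} gave a \(7/4\)-approximation algorithm, which differs from the rules studied here. B\'ek\'esi et al.\ \cite{BDG2022} analysed a first-fit rule for instances with two distinct delays.

For two machines with unit loading and unloading, Jiang et al.\ \cite{JZHDJ2015} obtained the tight ratios \(12/7\) for LS and \(4/3\) for LPT. Two machines with longer server operations are treated in \cite{HW2026b}. The work closest to ours is that of Hasani and Werner \cite{HW2026}. They proved strong NP-hardness when \(m\) is part of the input, the ratio \(5/2\) for LS on three machines, and, for \(m\ge3\), the ratios
\[
 4-\frac3m-\frac{2(m-1)}{mn}\quad\text{for LS},
 \qquad
 3-\frac2m+\frac{(m-1)(m-2)}{mn}\quad\text{for LPT with }n\ge m.
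\]
They left the sharpening of the general LS bound as an open direction.

Let \(C^*\) be the optimal makespan. Our main result is that, for every \(m\ge2\) and every \(n\),
\[
 C_{\max}^{\rm LPT}\le\left(2-\frac1m\right)C^*.
\]
For \(m\ge3\), we also prove
\[
 C_{\max}^{\rm LPT}\le\left(2-\frac2m+\frac{5m}{\sqrt n}\right)C^*,
\]
and we show that the constant \(2-2/m\) is best possible for each such \(m\). For LS, let \(\rho_m\) be the supremum of \(C_{\max}^{\rm LS}/C^*\) over all lists on \(m\) machines. We prove
\[
 \rho_3=\frac94,
 \qquad
 \frac{13}4-\frac3m\le\rho_m\le\frac72-\frac3m\quad(m\ge3),
 \qquad
 \rho_m\ge\frac{10}3-\frac9m\quad(m\ge9).
\]
The general upper bound is smaller than that of \cite{HW2026} whenever \(n\ge4\).

The general estimates in \cite{HW2026} allow each job to delay each other machine four times: twice because the server is busy, and twice because a future unloading would collide. We show that the second kind of delay occurs at most once on average. Under LPT it is further limited by the decrease of the job lengths along the list, and it is largely offset by the work that the machines perform while the server is busy.

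Section~\ref{sec:problem} fixes the notation and bounds the optimum from below. Section~\ref{sec:blocking} develops the blocking lemmas. Sections~\ref{sec:three} and~\ref{sec:ls} give the upper bounds for LS, and Section~\ref{sec:lpt} those for LPT. Section~\ref{sec:instances} contains the lower-bound instances.

\section{Problem Definition and Lower Bounds}
\label{sec:problem}

We keep the integral-time model and basic notation of \cite{HW2026}. Throughout, \(m\ge2\) and
\[
 \mu=m-1.
\]
Slot \(t\) is the unit of time beginning at the integer \(t\ge0\), and intervals denote sets of slots. Job \(J_j\) has processing time \(p_j\ge1\), \emph{offset} \(d_j=p_j+1\ge2\), and \emph{execution length} \(e_j=p_j+2\). If its loading slot is \(S_j\), then its unloading slot is \(U_j=S_j+d_j\), its completion time is \(C_j=U_j+1\), and it occupies one machine in \([S_j,C_j)\). All \(2n\) loading and unloading slots must be different.

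A slot is \emph{free} if the server does not use it in the complete schedule. Let \(M(t)\) be the number of machines occupied in slot \(t\), and let \(I(t)=m-M(t)\). Put \(E=\sum_je_j\), and let \(n_1\) be the number of jobs with \(p_j=1\).

The first lemma collects standard bounds and strengthens the start-up bound of \cite[Lemma~2.1]{HW2026}.

\begin{lemma}
\label{lem:lower}
We have \(C^*\ge E/m\), \(C^*\ge2n\) and \(C^*\ge\max_je_j\). If \(n>m\), then also
\[
 C^*\ge2\min_je_j
 \qquad\text{and}\qquad
 C^*\ge\frac Em+\mu .
\]
\end{lemma}

\begin{proof}
The first three bounds are immediate. The fourth holds because two jobs share a machine. For the last, at most one job is loaded or unloaded per slot, so an optimal schedule has \(M(t)\le\min\{t+1,C^*-t\}\). Its first \(\mu\) slots and its last \(\mu\) slots are disjoint, since \(C^*\ge2n>2m\). Each group contains at least \(m\mu/2\) units of machine idle time. Hence \(E\le mC^*-m\mu\).
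\end{proof}

The exact constants require a bound that takes the shortest jobs into account.

\begin{lemma}
\label{lem:short}
For \(m\ge3\), we have
\[
 E+2(m-2)n+n_1\le2\mu C^*.
\]
\end{lemma}

\begin{proof}
In an optimal schedule, consider a job with \(p_j=1\), loaded in slot \(t\) and unloaded in slot \(t+2\). If \(t+1\) is free, charge the job to this slot. If another job is loaded in slot \(t+1\), its machine is idle in slot \(t\), because no unloading takes place there. If another job is unloaded in slot \(t+1\), its machine is idle in slot \(t+2\), because no loading takes place there. In these two cases, charge \(J_j\) to that unit of machine idle time, which lies in one of its own server slots.

Nothing is charged twice. Therefore
\[
 n_1\le(C^*-2n)+(mC^*-E)\le(m-2)(C^*-2n)+(mC^*-E),
\]
which is the claim.
\end{proof}

\section{Blocking and Idle-Time Preliminaries}
\label{sec:blocking}

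Index the jobs in list order. Let \(a_j\) be the minimum machine completion time just before \(J_j\) is inserted, so that \(a_1\le a_2\le\cdots\le a_n\). Algorithm LS appends \(J_j\) to any machine attaining this minimum. Its loading slot is the least \(t\ge a_j\) such that \(J_1,\ldots,J_{j-1}\) use neither of the server slots \(t\) and \(t+d_j\). The selected machine is idle in the \emph{window}
\[
 W_j=[a_j,S_j).
\]
Algorithm LPT is LS applied to a list with \(p_1\ge\cdots\ge p_n\).

Part (a) of the next lemma is the terminal-job observation of \cite[Lemma~4.2]{HW2026}.

\begin{lemma}[One free slot per job]
\label{lem:window}
The following statements hold for every job \(J_j\).
\begin{enumerate}
\item[(a)] The jobs \(J_k\) with \(k<j\) and \(C_k>a_j\) are on distinct machines, none of which is the machine of \(J_j\).
\item[(b)] For each free slot \(t\in W_j\), a job \(J_k\) with \(k<j\) uses the server in slot \(t+d_j\). Different free slots give different jobs.
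\end{enumerate}
In particular, \(W_j\) contains at most \(\min\{j-1,\mu\}\) free slots.
\end{lemma}

\begin{proof}
If \(k<i\le j\) and \(J_i\) is on the machine of \(J_k\), then \(C_k\le a_i\le a_j\). This proves (a).

A free slot \(t\in W_j\) was rejected, so \(t+d_j\) was already in use. Suppose that free slots \(t<t'\) of \(W_j\) give the same job \(J_k\). Then \(S_k=t+d_j\) and \(U_k=t'+d_j\), so \(t'=t+d_k\). Since \(a_k\le a_j\le t<S_k\), slot \(t\) was an earlier feasible loading slot for \(J_k\), a contradiction.
\end{proof}

Deleting the jobs listed after the one that attains the makespan preserves that makespan and cannot increase \(C^*\). It also preserves an LPT order. To prove an upper bound that depends only on \(m\) and \(C^*\) and increases with \(C^*\), we may therefore assume that \emph{\(J_n\) attains the makespan}. We do so in the lemmas and proofs from here to the end of Section~\ref{sec:lpt}, and write
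\[
 S=S_n,\qquad C=C_n,\qquad p=p_n .
\]

A \emph{hole} is a free slot \(x<S\) with \(M(x)<m\). For \(0\le z\le S\), define
\[
 j(z)=\min\{j:S_j\ge z\},\qquad D(z)=d_{j(z)},\qquad \alpha(z)=a_{j(z)}.
\]
Thus every job listed before \(J_{j(z)}\) is loaded before \(z\). Both \(j(z)\) and \(\alpha(z)\) are non-decreasing. We say that a free slot \(x\) is \emph{visible from} \(z\le S\) if
\[
 \max\{\alpha(z),\,z-D(z)\}\le x<z .
\]
Such a slot lies in \(W_{j(z)}\), so it is a hole. Let \(v(z)\) be the number of holes visible from \(z\), and put
\[
 A(z)=|\{k:S_k<z\le U_k\}|,\qquad
 b(z)=|\{k:S_k<z,\ U_k\ge z+D(z)\}| .
\]
The definition of \(A(z)\) also applies to \(z>S\). For a free slot \(z\), we have \(A(z)=M(z)\).

\begin{lemma}[Visible holes]
\label{lem:visible}
Let \(0\le z\le S\).
\begin{enumerate}
\item[(a)] If \(x<z\) and some machine is idle throughout \([x,z)\), then \(\alpha(z)\le x\).
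\item[(b)] If \(x\) is visible from \(z\), then \(x+D(z)\) is the unloading slot of a job loaded before \(z\). Moreover, \(v(z)+b(z)\le A(z)\).
\item[(c)] Every hole \(x\) is visible from \(x+1\) and lies in \(W_{j(x)}\). Slot \(x+D(x)\) is the unloading slot of a job loaded before \(x\), called the \emph{blocker} of \(x\). Moreover, \(v(x)\le M(x)-1\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the machine later processes a job, let \(J_j\) be the first such job. Otherwise, let \(j=n\). In both cases \(a_j\le x\) and \(S_j\ge z\). Hence \(j(z)\le j\) and \(\alpha(z)\le x\).

(b) By Lemma~\ref{lem:window}, slot \(x+D(z)\ge z\) is used by a job listed before \(J_{j(z)}\). That job is loaded before \(z\), so the slot is its unloading slot. The unloading slots obtained in this way are distinct and lie in \([z,z+D(z))\). Their jobs are counted by \(A(z)\) but not by \(b(z)\).

(c) Part (a) gives \(\alpha(x+1)\le x\), so \(x\) is visible from \(x+1\). As \(x\) is free, \(j(x+1)=j(x)\). Part (b) now supplies the blocker. In particular \(b(x)\ge1\), and so \(v(x)\le A(x)-1=M(x)-1\).
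\end{proof}

Two jobs are \emph{neighbours} if they occupy machines in a common slot. Let \(\deg(j)\) be the number of neighbours of \(J_j\), and let \(N\) be the number of pairs of neighbours. Then
\begin{equation}
\label{eq:N}
 \sum_j\deg(j)=2N,\qquad \sum_jA(S_j)=N .
\end{equation}

\begin{lemma}
\label{lem:neighbour}
Every job \(J_j\) with \(j<n\) has a neighbour.
\end{lemma}

\begin{proof}
Otherwise \(U_j<S\), and \(U_j-1\) is a hole. Its blocker is loaded before \(U_j-1\) and unloaded after \(U_j\), so it is a neighbour of \(J_j\).
\end{proof}

Let \(X\) be the sum of \(I(x)\) over all holes \(x\), and let \(Y\) be the sum of \(I(t)\) over the free slots \(t\in(S,C)\).

\begin{lemma}[Idle-time identity]
\label{lem:identity}
We have
\[
 mC=E+2\mu n-2N+X+Y
 \qquad\text{and}\qquad Y\le\mu p .
\]
\end{lemma}

\begin{proof}
Of two neighbours, exactly one is loaded while the other occupies a machine, and exactly one is unloaded while the other occupies a machine. Hence \(M(t)\) sums to \(2n+2N\) over the \(2n\) server slots, and \(I(t)\) sums to \(2\mu n-2N\) there. The free slots contribute \(X+Y\) to the total idle time \(mC-E\). Finally, \((S,C)\) contains at most \(p\) free slots, and \(J_n\) occupies a machine in each of them.
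\end{proof}

\section{A \(9/4\)-Approximation Bound for Algorithm LS on Three Machines}
\label{sec:three}

In this section \(m=3\). By Lemma~\ref{lem:identity}, the task is to bound \(2N-X\) from below.

\subsection{Episode structure}

Read the server operations chronologically, and call the number of jobs loaded but not yet unloaded the \emph{level}. An \emph{episode} starts with a loading that raises the level from 1 to 2. It ends with the next unloading that lowers the level from 2 to 1. A \emph{gap} is the possibly empty interval of free slots between two consecutive operations during which the level is 2. An episode with \(r\) loadings has \(r\) gaps. It contributes \(1+2(r-1)=2r-1\) to \(N=\sum_jA(S_j)\), and loadings outside episodes contribute nothing.

Every hole has a blocker, so it satisfies \(M(x)\in\{1,2\}\). The holes with \(M(x)=2\) lie in gaps. The treatment of the others below is related to the sparse-slot argument of \cite[Lemma~5.2]{HW2026}.

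\begin{lemma}
\label{lem:episode}
\begin{enumerate}
\item[(a)] A gap contains at most two holes.
\item[(b)] If \(x\) is a hole with \(M(x)=1\), then \(J_{j(x)}\) is loaded in slot \(x+1\) and unloaded one slot after the blocker of \(x\). Its loading starts an episode whose first gap contains no hole.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function \(D\) is constant on the holes of a gap. These holes therefore have distinct blockers, and only two jobs are available.

(b) Let \(j=j(x)\), and let \(J_k\) be the blocker. The jobs listed before \(J_j\) are loaded before \(x\). Since \(M(x)=1\), the only server slot that they use from \(x\) onward is \(U_k=x+d_j\). As \(d_j\ge2\), it follows that \(S_j=x+1\) and \(U_j=U_k+1\).

If the first gap contains a hole, then \(x+2\) is a hole. The third machine is idle in \([x,x+2)\), so Lemma~\ref{lem:visible}(a) shows that both \(x\) and \(x+2\) lie in \(W_i\), where \(i=j(x+2)\). The slots \(x+d_i\) and \(x+2+d_i\) are thus used by jobs loaded before \(x+2\). Both slots are at least \(x+2\), so both belong to \(\{U_k,U_k+1\}\). This is impossible, since they differ by two.
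\end{proof}

\begin{lemma}
\label{lem:surplus}
We have
\[
 2N-X\ge\frac{n-3}2-n_1 .
\]
\end{lemma}

\begin{proof}
Assign each hole in a gap to the episode containing it, and each hole with \(M(x)=1\) to the episode starting at \(x+1\). The \emph{cost} of an episode is the sum of \(I(x)\) over its holes. By Lemma~\ref{lem:episode}, an episode with \(r\) loadings has cost at most \(2r\). Its contribution to \(2N-X\) is \(4r-2\) minus its cost. This is at least \((r+1)/2\), unless \(r=1\) and the cost is 2. In that case the contribution is \((r+1)/2-1=0\), and we call the episode \emph{tight}.

We claim that there are at most \(n_1+1\) tight episodes. Disregard the episode that starts in slot \(S\), if there is one. Every other tight episode is of one of two kinds.

First, it may be preceded by a hole \(x\) with \(M(x)=1\). Then \(x+2\le S\), and \(x+2\) is not a hole, so it is not free. It is therefore the closing unloading slot. By Lemma~\ref{lem:episode}(b), the job unloaded there is the blocker of \(x\), and hence \(D(x)=2\). The job that starts the episode thus has processing time 1.

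Second, its gap may contain two holes. They are the first two slots \(t,t+1\) of the gap. Slot \(t+2\le S\) is not a hole, so it is the closing unloading slot. The two jobs in process are the blockers, with unloading slots \(t+D(t)\) and \(t+D(t)+1\). Hence \(D(t)=2\). The jobs listed before \(J_{j(t)}\) use no slot after \(t+3\), so \(J_{j(t)}\) is loaded in slot \(t+4\). This job has processing time 1, is loaded two slots after the episode ends, and raises the level from 0 to 1.

The jobs found for different episodes are different, which proves the claim.

A loading outside all episodes raises the level from 0 to 1. Unless it is the loading of \(J_n\), Lemma~\ref{lem:neighbour} shows that the next operation starts an episode. Therefore the numbers \(r+1\) sum to at least \(n-1\) over all episodes, and
\[
 2N-X\ge\frac{n-1}2-(n_1+1). \qedhere
\]
\end{proof}

\subsection{The approximation guarantee}

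\begin{theorem}
\label{thm:three}
For problem \(P3,S1\mid s_j=t_j=1\mid C_{\max}\), Algorithm LS satisfies
\[
 C_{\max}^{\rm LS}\le\frac94C^*.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:identity} and~\ref{lem:surplus} give
\[
 3C\le(E+2n+n_1)+\frac32n+\left(2p+\frac32\right).
\]
The first term is at most \(4C^*\) by Lemma~\ref{lem:short}. Since \(2n\le C^*\) and \(p+2\le C^*\), the other two are at most \(\frac34C^*\) and \(2C^*\). Hence \(3C\le\frac{27}4C^*\).
\end{proof}

\section{Performance of List Scheduling for Any Number of Machines}
\label{sec:ls}

\begin{lemma}
\label{lem:lsholes}
If \(n\ge m\), then \(X\le\mu(n-1)\).
\end{lemma}

\begin{proof}
A machine that is idle in a hole is either in the window of its next job or has completed all its jobs. By Lemma~\ref{lem:window}, the first possibility contributes at most
\[
 \sum_{j=1}^n\min\{j-1,\mu\}=\mu n-\frac{m\mu}2 .
\]
For the second, let \(c_1\ge\cdots\ge c_\mu\ge a_n\) be the completion times of the machines other than that of \(J_n\). The holes in \([c_i,S)\) lie in \(W_n\). Lemma~\ref{lem:window} maps them injectively to jobs that complete after \(c_i\) and are on distinct machines among these \(\mu\). There are at most \(i-1\) such jobs. The second possibility therefore contributes at most \(\mu(\mu-1)/2\), and the two bounds add up to \(\mu(n-1)\).
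\end{proof}

\begin{theorem}
\label{thm:ls}
For problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge3\), Algorithm LS satisfies
\[
 C_{\max}^{\rm LS}\le\left(\frac72-\frac3m\right)C^*.
\]
\end{theorem}

\begin{proof}
If \(n<m\), then \(W_n=[0,S)\). This window contains at most \(2(n-1)\) server slots and at most \(n-1\) free slots. Hence \(C\le3n+e_n\le\frac52C^*\), which suffices.

If \(n\ge m\), we have \(2N\ge n-1\) by Lemma~\ref{lem:neighbour}. Lemmas~\ref{lem:identity}, \ref{lem:lsholes} and~\ref{lem:lower} then yield
\[
 mC\le E+(3m-4)n+\mu p
 \le\left(m+\frac{3m-4}2+m-1\right)C^*
 =\left(\frac72m-3\right)C^*. \qedhere
\]
\end{proof}

\section{Performance of the LPT Rule}
\label{sec:lpt}

Now let \(p_1\ge\cdots\ge p_n=p\). Then \(D\) is non-increasing. For \(j<n\), the inequalities \(C_j<C_n\) and \(e_j\ge e_n\) imply \(S_j<S\). Hence \(S\) is the last loading slot, and \(D(S)=p+1\).

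\subsection{Hole estimates}

\begin{lemma}[Remaining holes]
\label{lem:tail}
For \(0\le z\le S\), the interval \([z,S)\) contains at most
\[
 b(z)+D(z)-(p+1)
\]
holes.
\end{lemma}

\begin{proof}
Put \(\psi(t)=t+D(t)\). Call \(t\in[z,S]\) a \emph{record} if \(\psi(t)>\psi(t')\) for all \(t'\in[z,t)\). In particular, \(z\) is a record. Since \(\psi\) increases by at most one per slot, there are at least \(\psi(S)-\psi(z)+1\) records. Thus at most \(D(z)-D(S)\) slots of \([z,S]\) are not records.

Let a hole \(t\) be a record, and let \(J_k\) be its blocker, so that \(S_k<t\) and \(U_k=\psi(t)\). Since \(j(S_k)\le k\), the LPT order gives
\[
 \psi(S_k)\ge S_k+d_k=\psi(t).
\]
As \(t\) is a record, this forces \(S_k<z\). Also \(U_k=\psi(t)\ge\psi(z)\), so \(J_k\) is counted by \(b(z)\). Different records have different values of \(\psi\). Hence at most \(b(z)\) holes are records.
\end{proof}

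The next lemma is the central estimate. It charges the idle time in a hole to the loadings from which that hole is visible. The idea is that, if many holes are still to come, Lemma~\ref{lem:tail} forces many jobs to be present nearby.

\begin{lemma}[Idle time in holes]
\label{lem:holecost}
We have
\[
 X\le N+\mu A(S)+Q,
 \qquad\text{where}\qquad
 Q=\sum_{r\ge p}\max\left\{0,\mu-\frac r2\right\}.
\]
\end{lemma}

\begin{proof}
Both \(\alpha(z)\) and \(z-D(z)\) are non-decreasing. The slots from which a hole \(x\) is visible therefore form an interval \((x,y_x)\) with \(y_x\le S+1\). Let \(L(x)\) be the number of loadings in this interval. By Lemma~\ref{lem:visible}(b) and \eqref{eq:N},
\begin{equation}
\label{eq:L}
 \sum_{x\text{ a hole}}L(x)=\sum_jv(S_j)\le N .
\end{equation}
We divide the holes into three types.

\paragraph{Type 1: \(y_x=S+1\).}
These holes are visible from \(S\), so there are at most \(A(S)\) of them. Each has a blocker and thus satisfies \(I(x)\le\mu\).

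\paragraph{Type 2: \(y_x\le S\) and \(\alpha(y_x)>x\).}
By Lemma~\ref{lem:visible}(a), no machine is idle throughout \([x,y_x)\). Every machine idle in slot \(x\) is therefore loaded in \((x,y_x)\), and \(I(x)\le L(x)\).

\paragraph{Type 3: \(y_x\le S\) and \(\alpha(y_x)\le x\).}
Write \(y=y_x\). Since \(x\) is not visible from \(y\), we have \(y-D(y)>x\). The \(D(y)\) slots of \([y-D(y),y)\) thus lie in \((x,y)\), and each free slot among them is visible from \(y\). If \(R(x)\) is the number of unloadings in \((x,y)\), then
\[
 D(y)\le L(x)+R(x)+v(y).
\]
On the other hand, Lemma~\ref{lem:visible}(b) gives
\[
 v(y)+b(y)\le A(y)=M(x)+L(x)-R(x).
\]
Adding the two inequalities, we obtain
\begin{equation}
\label{eq:bD}
 b(y)+D(y)\le M(x)+2L(x).
\end{equation}

Let \(x_1>x_2>\cdots>x_q\) be the holes of type 3, and let \(h_i\) be the number of them in \((x_i,y_{x_i})\). Of \(x_1,\ldots,x_i\), exactly \(i-1-h_i\) lie in \([y_{x_i},S)\). Lemma~\ref{lem:tail} and \eqref{eq:bD} therefore give
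\[
 i+p\le h_i+M(x_i)+2L(x_i).
\]
The sum of the \(h_i\) counts pairs of type 3 holes in which the earlier is visible from the later. Hence, by Lemma~\ref{lem:visible}(c),
\[
 \sum_ih_i\le\sum_iv(x_i)\le\sum_i\bigl(M(x_i)-1\bigr).
\]
It follows that \(\sum_i(i+p+1)\le2\sum_i\bigl(M(x_i)+L(x_i)\bigr)\), and so
\[
 \sum_{i=1}^q\bigl(I(x_i)-L(x_i)\bigr)
 \le\sum_{i=1}^q\left(\mu-\frac{i+p-1}2\right)\le Q .
\]
Summing over the three types and using \eqref{eq:L} completes the proof.
\end{proof}

Lemma~\ref{lem:holecost} uses half of the term \(2N\) in the idle-time identity. We next bound the other half from below. For \(j<n\), let \(f_j\) be the number of free slots in \((S,U_j)\), and put \(F=\sum_{j<n}f_j\).

\begin{lemma}[Overlap]
\label{lem:overlap}
If \(p\le2\mu\), then \(N+F\ge(n-1)p/4\).
\end{lemma}

\begin{proof}
By \eqref{eq:N}, it suffices to prove \(2\deg(j)+f_j\ge p\) for each \(j<n\). This is clear if \(\deg(j)\ge\mu\). Otherwise, some machine is idle throughout \([S_j,C_j)\). With \(z=\min\{C_j,S\}\), Lemma~\ref{lem:visible}(a) then gives \(\alpha(z)\le S_j\).

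Consider the last \(p\) processing slots \([U_j-p,U_j)\) of \(J_j\). Every offset exceeds \(p\), so each neighbour uses the server in at most one of them. At most \(f_j\) of them are free and later than \(S\). The remaining ones are free and earlier than \(z\). They are visible from \(z\), because \(D(z)\ge p+1\). Hence
\[
 p\le\deg(j)+f_j+A(z).
\]
If \(z=C_j\), every job counted by \(A(z)\) is a neighbour of \(J_j\). If \(z=S<C_j\), then \(A(z)\) counts \(J_j\) and some of its neighbours, but not its neighbour \(J_n\). In both cases \(A(z)\le\deg(j)\).
\end{proof}

\subsection{The guarantee for all instances}

\begin{theorem}
\label{thm:lpt}
For problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge2\), Algorithm LPT satisfies
\[
 C_{\max}^{\rm LPT}\le\left(2-\frac1m\right)C^*.
\]
\end{theorem}

\begin{proof}
Suppose first that \(n\le m\). Every free slot before \(S\) is then a hole. Lemma~\ref{lem:tail} with \(z=0\) gives \(S\le2(n-1)+d_1-d_n\), and therefore
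\begin{equation}
\label{eq:few}
 C\le2(n-1)+e_1\le\left(1-\frac1n\right)C^*+C^*\le\left(2-\frac1m\right)C^*.
\end{equation}

Now let \(n>m\). The \(p\) processing slots of \(J_n\) contain exactly \(A(S)\) unloadings and no loading. Hence \(Y=\mu(p-A(S))-F\). By Lemmas~\ref{lem:identity} and~\ref{lem:holecost},
\begin{equation}
\label{eq:master}
 mC-E\le2\mu n+\mu p+Q-N-F .
\end{equation}
Lemma~\ref{lem:lower} gives \(E\le mC^*-m\mu\). It therefore suffices to show
\begin{equation}
\label{eq:goal}
 mC-E\le\mu C^*+m\mu .
\end{equation}

\paragraph{Case 1: \(p\le2\mu\).}
Here \(Q=(2\mu-p)(2\mu-p+1)/4\), so
\[
 \mu p+Q=\mu^2+\frac\mu2+\frac{p(p-1)}4\le m\mu+\frac{p(p-1)}4 .
\]
Together with \eqref{eq:master} and Lemma~\ref{lem:overlap}, this yields
\[
 mC-E\le2\mu n+m\mu+\frac{p(p-n)}4\le2\mu\max\{n,p\}+m\mu .
\]
By Lemma~\ref{lem:lower}, \(C^*\ge2\max\{n,p\}\), and \eqref{eq:goal} follows.

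\paragraph{Case 2: \(p>2\mu\).}
Now \(Q=0\), so \(mC-E\le\mu(2n+p)\). Since \(n>m\) and \(e_n>2m\), we have \((n-m)(e_n-2m)\ge0\), that is, \(ne_n/m\ge2n+e_n-2m\). Lemma~\ref{lem:lower} gives
\[
 C^*\ge\frac{ne_n}m+\mu\ge2n+p-\mu,
\]
and \eqref{eq:goal} follows again.
\end{proof}

\subsection{The asymptotic guarantee}

\begin{theorem}
\label{thm:asymptotic}
For problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge3\), Algorithm LPT satisfies
\[
 C_{\max}^{\rm LPT}
 \le\left(2-\frac2m\right)C^*+7m\sqrt{C^*}
 \le\left(2-\frac2m+\frac{5m}{\sqrt n}\right)C^*.
\]
\end{theorem}

\begin{proof}
The second inequality holds for every instance because \(C^*\ge2n\). For the first, we may again assume that \(J_n\) attains the makespan. If \(n\le m\), then \eqref{eq:few} gives \(C\le C^*+2m\), which suffices. Let \(n>m\), and put \(\lambda=m\sqrt{C^*}\ge4\).

We first bound the number \(H\) of holes. At most \(E/\lambda\le\sqrt{C^*}\) jobs have offset greater than \(\lambda\). Every hole \(x\) with \(D(x)>\lambda\) lies in the window of such a job, so there are at most \(\mu\sqrt{C^*}\) of these holes. Lemma~\ref{lem:tail}, applied at the first of the other holes if there is one, bounds their number by \(m+\lambda\). Thus \(H\le3\lambda\). Also \(X\le\mu H\).

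\paragraph{Case 1: \(p>\lambda\).}
Then \(n\le\sqrt{C^*}\), and \(p\le C^*/2\) by Lemma~\ref{lem:lower}. Lemma~\ref{lem:identity} gives
\[
 C\le\frac Em+2n+H+\frac\mu m p\le\left(\frac32-\frac1{2m}\right)C^*+4\lambda .
\]
For \(m\ge3\), the coefficient of \(C^*\) is at most \(2-2/m\).

\paragraph{Case 2: \(p\le\lambda\).}
Call \(J_j\) \emph{deficient} if \(\deg(j)<\min\{2,p_j\}\). No job uses the server in two consecutive slots, so a deficient job has a free processing slot. At most \(2<m\) machines are occupied in that slot, so it is a hole or is later than \(S\). Consequently, each deficient job occupies a machine in a hole or in slot \(S\). No slot meets more than two deficient jobs, so there are at most \(2(H+1)\) of them. Hence
\[
 2N\ge2n-n_1-4(H+1).
\]
Lemmas~\ref{lem:identity} and~\ref{lem:short} now give
\[
 mC\le\bigl(E+2(m-2)n+n_1\bigr)+(m+3)H+4+\mu\lambda
 \le2\mu C^*+7m\lambda . \qedhere
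\]
\end{proof}

\section{Lower-Bound Instances}
\label{sec:instances}

The instances below contain short jobs, which keep the server busy, and long jobs, which keep the machines busy. A good schedule runs the two groups simultaneously, whereas the list rules run them one after the other. For LS, we also add one very long last job, as in Graham's classical example.

Fix \(m\ge3\), and let \(\Lambda\) be a large multiple of \(12m\). We use two settings: either \(\kappa=2\) and the short jobs have offsets in \(\{2,3\}\), or \(\kappa=8<m\) and they have offsets in \(\{2,6,8\}\).

\begin{lemma}
\label{lem:packing}
Suppose that there are \(m\Lambda/2\) short jobs, and that the remaining, long jobs have execution lengths in \(\{\Lambda,m\Lambda\}\) with sum \((m-\kappa)m\Lambda\). Then \(C^*\le m\Lambda+O(m^2)\).
\end{lemma}

\begin{proof}
Distribute the long jobs over machines \(i=0,\ldots,m-\kappa-1\), with load \(m\Lambda\) on each. Following the modular construction of \cite{KW1997,HW2026}, run machine \(i\) without idle time from time \(2i\). Its loading and unloading slots are congruent to \(2i\) and \(2i-1\) modulo \(2m\), so no two operations collide. These at most \(2m^2\) operations divide the remaining slots into at most \(2m^2+1\) intervals.

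Fill the intervals from left to right with the short jobs, one offset after another, on the other \(\kappa\) machines. For \(d\in\{2,6,8\}\), a batch of \(d\) jobs of offset \(d\) fills \(2d\) consecutive server slots and uses \(d\le\kappa\) machines. Any \(r\) jobs of offset 3 fit into \(2r+2\) slots if they are loaded in every second slot, alternately on two machines. Only \(O(1)\) slots are lost per interval and per offset. The short jobs need \(m\Lambda\) server slots, so they finish by time \(m\Lambda+O(m^2)\).
\end{proof}

We also use the following observation. If \(J_j,\ldots,J_{j+m-1}\) have execution length \(\Lambda\) and \(j+m\le n\), then
\begin{equation}
\label{eq:round}
 a_{j+m}\ge a_j+\Lambda .
\end{equation}
Indeed, two jobs \(J_k,J_i\) with \(j\le k<i\le j+m\) share a machine, and hence \(a_{j+m}\ge a_i\ge C_k\ge a_j+\Lambda\).

\begin{theorem}
\label{thm:lpttight}
For every fixed \(m\ge3\),
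\[
 \lim_{n_0\to\infty}\ \sup\left\{\frac{C_{\max}^{\rm LPT}}{C^*}:\text{instances with at least \(n_0\) jobs}\right\}=2-\frac2m .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:asymptotic} gives the upper bound. For the lower bound, take \(m(m-2)\) jobs of execution length \(\Lambda\) and \(m\Lambda/2\) jobs of offset 2. By \eqref{eq:round}, LPT loads no short job before time \((m-2)\Lambda\). The short jobs need \(m\Lambda\) server slots, so \(C_{\max}^{\rm LPT}\ge(2m-2)\Lambda\). Apply Lemma~\ref{lem:packing} with \(\kappa=2\), and let \(\Lambda\to\infty\).
\end{proof}

\begin{theorem}
\label{thm:lslower}
The worst-case ratio \(\rho_m\) of Algorithm LS satisfies
\[
 \rho_m\ge\frac{13}4-\frac3m\quad(m\ge3),
 \qquad
 \rho_m\ge\frac{10}3-\frac9m\quad(m\ge9).
\]
\end{theorem}

\begin{proof}
The list begins with \(m\Lambda/2\) short jobs, forming \(r\) copies of one of the following patterns.
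\begin{center}
\small
\begin{tabular}{ccccc}
\toprule
\(\kappa\) & offsets & pairs \((S_j,U_j)\) & unused slots & period \(\pi\)\\
\midrule
2 & \(3,2\) & \((0,3),(2,4)\) & \(1\) & 5\\
8 & \(8,8,6,6,2,2\) & \((0,8),(1,9),(4,10),(5,11),(12,14),(13,15)\) & \(2,3,6,7\) & 16\\
\bottomrule
\end{tabular}
\end{center}
We claim that LS schedules copy \(i=0,\ldots,r-1\) as shown, shifted by \(i\pi\). Proceed by induction along the list. At the stated loading time, fewer than \(m\) earlier jobs are unfinished, and both required server slots are available. Each earlier slot is either occupied or is one of the unused slots \(x\) in the table. It remains to check that \(x+d\) is already occupied, where \(d\) is the current offset.

In the first pattern, \(1+2=3\) handles the current copy, and \(1+3=4\) handles the additional case for completed copies. In the second pattern, the current copy is handled by
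\[
 \{2,3\}+6=\{8,9\},\qquad \{2,3,6,7\}+2=\{4,5,8,9\}.
\]
The additional cases for completed copies are
\[
 \{6,7\}+6=\{12,13\},\qquad \{2,3,6,7\}+8=\{10,11,14,15\}.
\]
This proves the claim.

Continue the list with \(m(m-\kappa-1)\) jobs of execution length \(\Lambda\), and end it with one job of execution length \(m\Lambda\). By Lemma~\ref{lem:window}(a), the minimum machine completion time after the short jobs is at least \((r-\mu)\pi\). By \eqref{eq:round},
\[
 C_{\max}^{\rm LS}\ge(r-\mu)\pi+(m-\kappa-1)\Lambda+m\Lambda .
\]
We have \(r\pi=\frac54m\Lambda\) for the first pattern and \(r\pi=\frac43m\Lambda\) for the second. Apply Lemma~\ref{lem:packing}, and let \(\Lambda\to\infty\).
\end{proof}

\begin{corollary}
The worst-case ratio of LS on three machines is \(\rho_3=9/4\). Over all numbers of machines, the supremum of \(C_{\max}^{\rm LPT}/C^*\) is exactly \(2\), and that of \(C_{\max}^{\rm LS}/C^*\) lies in \([10/3,7/2]\).
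\end{corollary}

\begin{proof}
Both rules are optimal on one machine. On two machines they never leave both machines idle before the makespan, so their makespan is at most \(E\le2C^*\). For \(m\ge3\), combine Theorems~\ref{thm:three}, \ref{thm:ls} and~\ref{thm:lpt} with Theorems~\ref{thm:lpttight} and~\ref{thm:lslower}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We analysed LS and LPT for identical machines with one server and unit loading and unloading times. The proofs compare the machine time lost while the server is idle with the overlap between jobs.

For LPT, this gives the guarantee \(2-1/m\) for all instances and the exact asymptotic ratio \(2-2/m\) for every fixed \(m\ge3\). For LS, it gives the exact ratio \(9/4\) on three machines and determines the ratio to within \(1/4\) for every \(m\ge4\).

Two questions are not settled here. The first is the exact ratio of LS for \(m\ge4\). The second pattern in Theorem~\ref{thm:lslower} shows that the expression \(13/4-3/m\), which is exact for three machines, is too small for large \(m\). The second question is whether, for \(m\ge3\), instances with few jobs can raise the ratio of LPT above \(2-2/m\).

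\end{document}
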